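# Fast Random Projection with the Gaussian Solution Law for Every Convex Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a Gaussian random projection on an optimization problem can often be described exactly, but a dense Gaussian matrix is slow to apply. Known fast substitutes match it up to constant or logarithmic factors, or to leading order in a limit. We show that for convex problems the whole finite-sample distribution can be kept. We construct a data-oblivious random matrix $A$ that can be applied in $O(d\,\mathrm{polylog}(d)\log(2/\delta))$ operations, where $d$ is its larger dimension. For every pair of closed convex functions $f,g$, the primal-dual solution of $\min_v f(v)+g(Av)$ is within total variation distance $\delta$ of the solution obtained with a Gaussian matrix. No assumption is made on smoothness, conditioning, rank or coherence. In particular, dual random projection can project the data in nearly linear time and keep its Gaussian output law, for every convex loss and every data matrix.

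**Keywords:** Random projection, Dual solution, Total variation, Universality

## 1. Introduction

Random projection shrinks a learning problem by multiplying the data by a random matrix. Zhang et al. (2013) showed that the solution of the original problem can then be recovered from the dual solution of the small one. Their method, dual random projection, was developed further by Wang et al. (2016) and Lacotte and Pilanci (2020). The original analysis uses a Gaussian matrix. Projecting $n$ examples from dimension $d$ to dimension $m$ by the usual matrix product then costs $O(mnd)$ operations, which can dominate the computation.

Structured matrices reduce this cost to nearly $O(nd)$ (Ailon and Chazelle, 2009), but they come with a weaker theory. For Gaussian matrices we have exact error distributions, exact confidence intervals and exact probabilities of recovery. For structured matrices each guarantee has to be proved again, usually in approximate form. We ask whether this loss is necessary.

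We prove that for convex problems it is not. There is one nearly linear time random matrix under which the solution of every convex program $\min_v f(v)+g(Av)$ has its Gaussian law, up to an arbitrarily small error in total variation. Every probability computed for the solution under a Gaussian matrix therefore carries over. The proof has two parts. We first show that such a program depends on a random rotation only through its action on two vectors, jointly with the second moments of its minors. We then show that a few layers of block rotations reproduce these statistics, and we apply this fact recursively. The logarithmic factor is large, so the result settles what is possible without yet giving a practical transform.

Section 2 states the problem and Section 3 gives the construction. Section 4 presents the results and Section 5 proves the main theorem. Section 6 concludes. The remaining proofs are in the appendices.

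## 2. The Problem

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ be a data matrix with labels $y\in\{\pm1\}^n$, and let $\ell:\mathbb R\to\mathbb R$ be convex. We want the minimizer $w_*$ of
$$\frac\lambda2\|w\|^2+\sum_{i=1}^n\ell(y_ix_i^\top w).$$
Given $R\in\mathbb R^{d\times m}$, dual random projection forms $\hat x_i=R^\top x_i/\sqrt m$ and computes the minimizer $z_*$ of
$$\frac\lambda2\|z\|^2+\sum_{i=1}^n\ell(y_i\hat x_i^\top z).$$
A dual solution is a vector $\hat\alpha$ with $\hat\alpha_i\in\partial\ell(y_i\hat x_i^\top z_*)$ and $\lambda z_*=-\sum_i\hat\alpha_iy_i\hat x_i$. The recovered solution is
$$\tilde w=-\frac1\lambda\sum_{i=1}^n\hat\alpha_iy_ix_i. \tag{1}$$
If there are several dual solutions, we take one that gives the shortest $\tilde w$.

We treat this as a special case of a general problem. Let $A\in\mathbb R^{d_1\times d_2}$, and let $f,g$ be closed proper convex functions, possibly taking the value $+\infty$. Consider
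$$\min_{v\in\mathbb R^{d_2}} f(v)+g(Av). \tag{2}$$
A pair $(v,q)$ is *optimal* if $q\in\partial g(Av)$ and $-A^\top q\in\partial f(v)$. The optimal pairs form a closed convex set. The **outcome** of (2) is
$$Z(A)=(v,\ q,\ Av,\ A^\top q),$$
where $(v,q)$ is the optimal pair of least norm. If there is no optimal pair, we put $Z(A)=\infty$.

**Proposition 1.** *Take $A=R$, $f(z)=\frac\lambda2\|z\|^2$ and $g(w)=\sum_i\ell(y_ix_i^\top w/\sqrt m)$. Then the outcome has $v=z_*$ and $q=-\lambda\tilde w/\sqrt m$.*

Write $G$ for a matrix with independent $\mathcal N(0,1)$ entries. Our question is the following: *is there a random matrix $A$, applicable in nearly linear time, such that $Z(A)$ and $Z(G)$ have almost the same law for all $f$ and $g$?*

**Relationship to Universality.** Donoho and Tanner (2009) observed that many random matrices share the Gaussian phase transitions. For independent entries, Oymak and Tropp (2015) located the transition of every convex cone to within $o(d)$ measurements. They also showed that some convex problems are not universal in that class. Dudeja et al. (2024) proved asymptotic universality of regularized regression for structured designs. Other fast matrices match Gaussian embedding bounds up to constant or logarithmic factors (Oymak et al., 2015; Dirksen et al., 2022). Dereziński (2023) showed that certain sparse sketches are close in total variation to subgaussian designs.

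Our requirement is stronger than these. Even a dense matrix of independent signs fails it, because $Z(A)$ then takes finitely many values. The closest result in total variation is that of Pillai and Smith (2017): Kac's walk makes one *fixed* vector nearly uniform in $O(d\log d)$ steps. See Pillai et al. (2026) for further pseudorandomness properties of that walk. The solution of (2), however, depends on the whole matrix, and the dependence may be arbitrarily ill-conditioned.

## 3. Algorithm

To motivate the construction, let $A=Q$ be orthogonal and let $f,g$ be smooth. Optimality says that $Q$ maps the two vectors $v,\nabla f(v)$ to $z,-\nabla g(z)$. The probability that this happens near a given $(v,z)$ is determined by the action of $Q$ on two vectors, weighted by the Jacobian
$$\det\big(\nabla^2f(v)+Q^\top\nabla^2g(z)\,Q\big).$$
Convexity is used twice. After regularization there is exactly one solution to count, and the Jacobian is a nonnegative combination of squared minors of $Q$. A substitute for a Haar (uniformly random) orthogonal matrix needs to reproduce only these statistics.

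Let $p$ be a power of two, and put
$$K=2^{\lfloor(\log_2p)/20\rfloor},\qquad h=p/K^2. \tag{3}$$
Arrange the $p$ coordinates in a $K\times K$ array of *cells*, each with $h$ coordinates. A *row layer* applies an independent orthogonal matrix of order $p/K$ to each row of the array. A *column layer* does the same to each column. Below, $p_0$ is a sufficiently large absolute constant.

> **Algorithm 1: the random rotation $V_p$**
> 1. If $p\le p_0$, return a Haar matrix in $O(p)$.
> 2. Otherwise form a product of five layers: row, column, row, column, row. Each of the $5K$ blocks is an independent copy of $V_{p/K}$.
> 3. Return the product of two independent copies of the matrix in step 2.

> **Algorithm 2: a substitute for a $d_1\times d_2$ Gaussian matrix**
> 1. Let $p$ be the least power of two with $p\ge\max(d_1,d_2,4)$. Put $L=\lceil12\log(32p^2/\delta)/\log p\rceil$.
> 2. Let $V,V'$ each be a product of $L$ copies of $V_p$, all independent. Draw independent copies $U_1,U_2$ of $V'^\top V$.
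> 3. Draw a bidiagonal $B\in\mathbb R^{p\times p}$ with independent entries $\chi_p,\dots,\chi_1$ on the diagonal and $\chi_{p-1},\dots,\chi_1$ below it.
> 4. Return the upper left $d_1\times d_2$ corner $A$ of $U_1BU_2$, kept in factored form.

Fast dual random projection takes $R$ from Algorithm 2 and is otherwise unchanged.

Several ingredients have precedents. The Jacobian argument underlies the Kac–Rice and kinematic formulas (Schneider and Weil, 2008). Marcus et al. (2022) showed that signed permutations reproduce Haar averages of determinants like the one above. That fact does not suffice here, since the image of one generic vector reveals the signed permutation. The row and column pattern follows the shuffle of Håstad (2006). Composing a walk with its reverse to get a pointwise bound is a device of Aldous and Diaconis (1987) and Maurer and Pietrzak (2004).

**Example: the Square Loss.** Suppose $X$ has rank $n\le m$. In the limit $\lambda\to0$, the projected problem asks for the shortest $z$ with $\hat x_i^\top z=y_i$ for all $i$. This is a program of the form (2). For Gaussian $R$ its dual solution gives
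$$\tilde w=X(X^\top RR^\top X/m)^{-1}y,\qquad\text{while}\qquad w_*=X(X^\top X)^{-1}y.$$
The inverse Wishart law then gives $\langle\tilde w,w_*\rangle/\|w_*\|^2\sim m/\chi^2_{m-n+1}$. By the theorem below, Algorithm 2 yields the same law up to $\delta$. This includes the case $m=n$, where the projection is far from an isometry on the data.

## 4. Main Results

We first treat general convex programs and then return to the recovery problem. Running times count arithmetic operations on real numbers.

### 4.1 General Convex Programs

**Theorem 2.** *Let $0<\delta<1$, let $A$ be the output of Algorithm 2, and let $G$ be a Gaussian matrix of the same size. Both $A$ and $A^\top$ can be applied to a vector in $O(p\log^{47}p\cdot\log(p/\delta))$ operations. For all closed proper convex $f,g$ and every Borel set $\mathcal B$ of outcomes,*
$$\Pr\{Z(A)\in\mathcal B\}\ \ge\ (1-\delta)\Pr\{Z(G)\in\mathcal B\}. \tag{4}$$
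*In particular, the laws of $Z(A)$ and $Z(G)$ are within total variation distance $\delta$.*

The running time is optimal up to logarithmic factors, and $\delta$ may be any inverse polynomial at a constant factor in cost. The event $\mathcal B$ need not be stable under perturbation. It may specify the exact support of an elastic net estimate, or assert that a linear program is feasible.

For example, the Gaussian probability of recovery in compressive sensing is governed by the conic intrinsic volumes $\nu_k(\mathcal K)$ of a cone $\mathcal K$ (Amelunxen et al., 2014). The whole formula transfers, including its values inside the transition window.

**Corollary 3.** *Let $A$ be the $m\times d$ output of Algorithm 2. Let $\mathcal K\ne\{0\}$ be a closed convex cone in $\mathbb R^d$ that contains no line. Then*
$$\Big|\Pr\{\ker A\cap\mathcal K\neq\{0\}\}-2\sum_{i\ge0}\nu_{m+1+2i}(\mathcal K)\Big|\le\delta .$$

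### 4.2 Dual Random Projection

Suppose $\ell$ is $\gamma$-smooth, where $\gamma=\infty$ means that no smoothness is assumed. Let
$$\bar r=\sum_{\sigma_i>0}\frac{\sigma_i^2}{\sigma_i^2+\lambda/\gamma},$$
where the $\sigma_i$ are the singular values of $X$. For $\gamma=\infty$ this is the rank of $X$.

**Theorem 4.** *Let $m\le d$ and draw $R$ by Algorithm 2. The data can be projected in $O(nd\,\mathrm{polylog}(d)\log(2/\delta))$ operations. For all $X,y,\lambda,\ell$:*

1. *The law of $(z_*,\tilde w)$ is within total variation distance $\delta$ of its law under Gaussian projection.*
2. *If $0<\varepsilon\le1$ and $m\ge C(\bar r+\log(e/\delta))/\varepsilon^2$, then $\|\tilde w-w_*\|\le\varepsilon\|w_*\|$ with probability at least $1-2\delta$. Here $C$ is an absolute constant.*

Feature selection was the motivation of Zhang et al. (2013). Part 1 says that any selection rule applied to $\tilde w$ returns each family of feature sets with its Gaussian probability, up to $\delta$. Part 2 illustrates the transfer of a Gaussian bound of a known type; compare Lacotte and Pilanci (2020).

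Each round of the iterative method of Zhang et al. is also a program of the form (2), given the previous iterate. With a fresh projection in each round, the law of $T$ iterates is therefore preserved up to $T\delta$. Theorem 2 does not describe the joint law of several programs that share one matrix.

## 5. Analysis

We begin with notation and basic facts. A *frame* is a matrix $a\in\mathbb R^{p\times2}$ with orthonormal columns. Integrals over frames use the uniform probability measure. We write $O$ for a Haar matrix in $O(p)$ and $\|\cdot\|_1$ for the trace norm.

For a subspace $W\subseteq\mathbb R^p$, let $\Lambda(W)=\bigoplus_k\Lambda^k(W)$ be its exterior algebra. An orthonormal basis of $W$ gives an orthonormal basis of $\Lambda(W)$, consisting of the wedge products $\omega_S$ of its subsets $S$. A matrix $Q\in O(p)$ acts orthogonally on $\Lambda(\mathbb R^p)$, and the entries of this action are the minors of $Q$. For orthogonal subspaces, $\Lambda(W\oplus W')\cong\Lambda(W)\otimes\Lambda(W')$.

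A *state* is a positive semidefinite operator of trace one on $\mathcal H\otimes\Lambda(\mathbb R^p)$. Here $\mathcal H$ is any finite-dimensional Euclidean space, on which rotations act trivially. We write $Q\cdot\rho$ for the conjugate of $\rho$ by the action of $Q$. For a random orthogonal matrix $V$, define
$$\operatorname{mix}(V)=\sup\big|\mathbb E\operatorname{tr}[F(Va)\,(V\cdot\rho)]-\mathbb E\operatorname{tr}[F(Oa)\,(O\cdot\rho)]\big|. \tag{5}$$
The supremum is over $\mathcal H$, frames $a$, states $\rho$, and Borel maps $F$ from frames to symmetric operators of norm at most one. This is a version of the diamond distance of quantum information theory. The space $\mathcal H$ is what allows recursion.

**Lemma 5.** *(i) If $V,V'$ are independent, then $\operatorname{mix}(V'V)\le\operatorname{mix}(V)\operatorname{mix}(V')$.*

*(ii) Let $Q_1,Q_2$ be random orthogonal matrices, jointly independent of a smaller random orthogonal matrix $V$. Replacing $V$ by an independent Haar matrix in $Q_1(V\oplus I)Q_2$ changes each expectation of the form (5) by at most $\operatorname{mix}(V)$.*

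*Proof.* (i) Put $(T_VF)(a)=\mathbb E[V^\top\cdot F(Va)]$. Then $\operatorname{mix}(V)$ is the supremum over $\mathcal H$ of the norm of $T_V-T_O$, acting on bounded maps $F$ with the supremum norm. We have $T_{V'V}=T_VT_{V'}$, and Haar invariance gives $T_VT_O=T_OT_{V'}=T_O$. Hence $T_{V'V}-T_O=(T_V-T_O)(T_{V'}-T_O)$.

(ii) Condition on $Q_1,Q_2$. The rows of $Q_2a$ on which $V$ acts can be written as $a'M$, with $a'$ a frame and $M\in\mathbb R^{2\times2}$. So the final frame is a function of $Va'$. Absorb the exterior algebra of the other coordinates into $\mathcal H$, the matrix $Q_2$ into $\rho$, and $Q_1$ into $F$. ∎

### 5.1 The Rotation $V_p$ Mixes

The following estimate is proved in Appendix B.

**Lemma 6.** *Let $V$ be a product of five alternating row and column layers with independent Haar blocks. Then $\operatorname{mix}(V)=O(p^{-1/10})$.*

We deduce by induction that
$$\operatorname{mix}(V_p)\le p^{-1/6}. \tag{6}$$
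For $p\le p_0$ the left side is zero. For larger $p$, replace the $5K$ blocks by Haar blocks one at a time. By Lemmas 5(ii) and 6, the matrix in step 2 of Algorithm 1 has error at most
$$O(p^{-1/10})+5K(p/K)^{-1/6}=O(p^{-1/10}),$$
because $K\le p^{1/20}$. Lemma 5(i) gives $\operatorname{mix}(V_p)=O(p^{-1/5})$. This proves (6) when $p_0$ is large enough.

Each level of the recursion multiplies the cost per coordinate by $10$. For large $p_0$, it also multiplies $\log p$ by at most $20/21$. Since $\log10/\log(21/20)<48$, both $V_p$ and $V_p^\top$ can be applied in $O(p\log^{48}p)$ operations. Multiplying by $L$ gives the running time in Theorem 2.

### 5.2 From Mixing to Determinants

An additive error cannot be integrated against the Jacobians of arbitrary convex functions. The next lemma converts it into a one-sided multiplicative error.

**Lemma 7.** *Let $V,V'$ be independent and identically distributed, with $\operatorname{mix}(V)\le\eta$, and let $U=V'^\top V$. For every $a\in\mathbb R^{p\times2}$, every Borel function $\kappa\ge0$ and all positive semidefinite $H_1,H_2$,*
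$$\mathbb E\big[\kappa(Ua)\det(H_1+U^\top H_2U)\big]\ge(1-16p^2\sqrt\eta)\,\mathbb E\big[\kappa(Oa)\det(H_1+O^\top H_2O)\big].$$

*Proof.* By changing $\kappa$, we may assume that $a$ is a frame. Diagonalize $H_1,H_2$ and apply the Cauchy–Binet formula. This writes $\det(H_1+Q^\top H_2Q)$ as a nonnegative combination of functions
$$\phi(Q)=\langle\omega',Q\omega\rangle^2,\qquad\omega,\omega'\in\Lambda^k(\mathbb R^p),\quad 0\le k\le p.$$
It suffices to treat one such function.

For a frame $b$, let $\pi_b$ be the density of the absolutely continuous part of the law of $Vb$. We use jointly measurable versions of these densities and of the conditional laws below. Condition on $c=Va$ and discard the singular part. For fixed $V'$, substitute $c=V'b$. Then condition on $V'b$ and discard the singular part again. This gives
$$\mathbb E[\kappa(Ua)\phi(U)]\ge\int\kappa(b)J(b)\,db,$$
where
$$J(b)=\int\pi_a(c)\pi_b(c)\,\mathbb E[\phi(V'^\top V)\mid Va=c,\ V'b=c]\,dc.$$
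If $V,V'$ are Haar, equality holds; call the resulting function $J_0$. We show that $J(b)\ge(1-16p^2\sqrt\eta)J_0(b)$ for each $b$.

Both sides depend only on the values of $\phi$ on $\{Q:Qa=b\}$. For $I\subseteq\{1,2\}$, let $a_I$ be the wedge product of the corresponding columns of $a$. Write
$$\omega=\sum_Ia_I\wedge\xi_I,\qquad\omega'=\sum_Ib_I\wedge\xi'_I,$$
with $\xi_I\in\Lambda^{k-|I|}(a^\perp)$ and $\xi'_I\in\Lambda^{k-|I|}(b^\perp)$. When $Qa=b$,
$$\langle\omega',Q\omega\rangle=\sum_I\langle\xi'_I,Q\xi_I\rangle.$$
Take a singular value decomposition of $\xi'_{\{1\}}\xi_{\{1\}}^\top+\xi'_{\{2\}}\xi_{\{2\}}^\top$, and rescale the other two pairs. Without changing the last sum, we may then assume
$$\|\xi_I\|^2=\|\xi_I'\|^2=s_I,\qquad\xi_{\{1\}}\perp\xi_{\{2\}},\qquad\xi'_{\{1\}}\perp\xi'_{\{2\}}.$$
If every $s_I$ vanishes, there is nothing to prove. Otherwise normalize so that $\sum_Is_I=1$. Define
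$$\rho(c)=\pi_a(c)\,\mathbb E[V\cdot\omega\omega^\top\mid Va=c],\qquad\sigma(c)=\pi_b(c)\,\mathbb E[V'\cdot\omega'\omega'^\top\mid V'b=c].$$
Then $J(b)=\int\operatorname{tr}(\rho\sigma)\,dc$.

The spaces $\Lambda^j(c^\perp)$ are absolutely irreducible and pairwise inequivalent representations of $O(c^\perp)$. By Schur's lemma and our normalization, in the Haar case both $\rho(c)$ and $\sigma(c)$ equal
$$\tau(c)=\sum_{I:\,s_I>0}\frac{s_I}{D_I}\,c_Ic_I^\top\otimes\mathrm{Id}_{\Lambda^{k-|I|}(c^\perp)},\qquad D_I=\binom{p-2}{k-|I|}.$$
Thus $J_0(b)=\operatorname{tr}\tau^2=\sum_Is_I^2/D_I$. The $D_I$ that occur are within a factor $p^2$ of each other, and $\sum_Is_I^2\ge1/4$. Hence $\|\tau\|\le4p^2J_0(b)$.

In (5), take $F=\operatorname{sign}(\rho-\tau)$, set to zero on a null set that carries the singular part. This gives $\int\|\rho-\tau\|_1\le\eta$, and likewise for $\sigma$. The inequality of Powers and Størmer (1970) states that $\|\sqrt\rho-\sqrt\tau\|_F^2\le\|\rho-\tau\|_1$ for positive semidefinite operators. Since $\int\operatorname{tr}\sigma\le1$, Cauchy–Schwarz yields
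$$\int\|\sqrt\rho\sqrt\sigma-\tau\|_1\le\int\|\sqrt\rho-\sqrt\tau\|_F\|\sqrt\sigma\|_F+\int\|\sqrt\tau\|_F\|\sqrt\sigma-\sqrt\tau\|_F\le2\sqrt\eta.$$
Finally, $\|\sqrt\rho\sqrt\sigma\|_F^2=\operatorname{tr}(\rho\sigma)$. A second use of Cauchy–Schwarz gives
$$\sqrt{J_0(b)J(b)}\ \ge\int\operatorname{tr}(\tau\sqrt\rho\sqrt\sigma)\ \ge\ J_0(b)-2\sqrt\eta\,\|\tau\|\ \ge\ (1-8p^2\sqrt\eta)J_0(b).$$
If the right side is negative, the claim is trivial. Otherwise we square it. ∎

### 5.3 Proof of Theorem 2

By (6) and Lemma 5(i), the matrices $V,V'$ in Algorithm 2 satisfy Lemma 7 with $\eta=p^{-L/6}$. The choice of $L$ gives $16p^2\sqrt\eta\le\delta/2$.

We use the following fact repeatedly. An inequality $\mu\ge c\mu'$ between probability laws on a metric space can be tested on bounded continuous nonnegative functions. It therefore passes to weak limits.

**Step 1: smooth programs with an orthogonal matrix.** Let $f,g$ be convex $C^2$ functions on $\mathbb R^p$, with $f$ strongly convex. For $Q\in O(p)$ define
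$$\Psi_Q(v,z)=\big(Qv-z,\ Q\nabla f(v)+\nabla g(z)\big).$$
The equation $\Psi_Q(v,z)=(s,s')$ says that $z=Qv-s$ and that $v$ minimizes $f(v)+g(Qv-s)-\langle s',Qv\rangle$. So $\Psi_Q$ is a bijection. The absolute value of its Jacobian is $\det(\nabla^2f(v)+Q^\top\nabla^2g(z)Q)>0$, so it is a diffeomorphism.

Let $\varphi\ge0$ be bounded and continuous, and let $\kappa_t$ be the density of $\mathcal N(0,tI_{2p})$. A change of variables gives
$$\int\varphi(\Psi_Q^{-1}(u))\kappa_t(u)\,du=\iint\varphi(v,z)\,\kappa_t(\Psi_Q(v,z))\det\big(\nabla^2f(v)+Q^\top\nabla^2g(z)Q\big)\,dv\,dz.$$
For fixed $(v,z)$, the factor $\kappa_t(\Psi_Q(v,z))$ is a function of $Qa$, where $a=(v,\nabla f(v))$. Take expectations, apply Lemma 7 under the integral, and let $t\to0$. We obtain
$$\mathbb E\varphi(\Psi_U^{-1}(0))\ge(1-\delta/2)\,\mathbb E\varphi(\Psi_O^{-1}(0)).$$
Here $\Psi_Q^{-1}(0)=(v,Qv)$, where $v$ is the minimizer. Moreover $Q^\top\nabla g(Qv)=-\nabla f(v)$. So the outcome is a fixed function of $\Psi_Q^{-1}(0)$, and
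$$\operatorname{Law}Z(U)\ge(1-\delta/2)\operatorname{Law}Z(O). \tag{7}$$

**Step 2: removing the smoothness of $f$.** Let $f=f_0+\frac t2\|\cdot\|^2$, with $t>0$ and $f_0$ closed proper convex. Let $g$ be convex with Lipschitz gradient.

The Moreau envelopes of $f_0$ with parameter $1/j$ have Lipschitz gradients and increase to $f_0$. For each $Q$, the corresponding minimizers converge to the minimizer for $f$. Mollify the $j$th envelope and $g$ so that their gradients change uniformly by at most $1/j$. By strong convexity, this moves the minimizer by at most $2/(jt)$.

The resulting programs are covered by Step 1, and their outcomes converge for every $Q$. Hence (7) holds for these $f,g$.

**Step 3: Gaussian matrices.** Keep the assumptions of Step 2, now with $f$ on $\mathbb R^{d_2}$ and $g$ on $\mathbb R^{d_1}$. Write $A=P_1U_1BU_2P_2^\top$, where the $P_i$ are coordinate projections.

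Condition on $B,U_2$. The matrix $M=BU_2P_2^\top$ is almost surely injective. Define $f_1(Mv)=f(v)$, put $f_1=+\infty$ off the range of $M$, and let $g_1(z)=g(P_1z)$. The program $(f_1,g_1)$ with matrix $U_1$ is covered by Step 2, and its outcome determines $Z(A)$. So we may replace $U_1$ by a Haar matrix $O_1$ at the cost of a factor $1-\delta/2$.

Next condition on $O_1,B$. Repeat the argument with $M=P_2^\top$ and $g_1(z)=g(P_1O_1Bz)$. This replaces $U_2$ by a Haar matrix $O_2$ at the same cost.

Householder bidiagonalization of a square Gaussian matrix produces a matrix with the law of $B$ (Dumitriu and Edelman, 2002). By orthogonal invariance, $O_1BO_2$ is therefore Gaussian, and so is its corner. Since $(1-\delta/2)^2\ge1-\delta$, inequality (4) holds for these $f,g$.

**Step 4: general programs.** For arbitrary closed proper convex $f,g$, the optimal pairs are the zeros of the maximal monotone operator
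$$\mathcal T(v,q)=\big(\partial f(v)+A^\top q\big)\times\big(\partial g^*(q)-Av\big).$$
For $t>0$, the unique zero of $\mathcal T+tI$ is the optimal pair for the functions $f+\frac t2\|\cdot\|^2$ and $(g^*+\frac t2\|\cdot\|^2)^*$. That program is covered by Step 3.

As $t\to0$, this zero converges to the least-norm zero of $\mathcal T$ if one exists. Otherwise its norm tends to infinity (Bauschke and Combettes, 2017, Theorem 23.44). Thus, for every matrix, the regularized outcome converges to $Z$ in the one-point compactification. Inequality (4) passes to the limit. Applying it to $\mathcal B$ and to its complement gives the bound in total variation. ∎

## 6. Conclusion

A nearly linear time random projection can reproduce the law of the Gaussian solution of every convex program of the form (2). For dual random projection, the projection can thus be made fast with an arbitrarily small change in statistical behavior. Our construction has a large logarithmic exponent and very large constants. It remains open whether a simple transform, such as a short Kac walk, has the same property. It is also open whether the result extends to several programs sharing one matrix, or to nonconvex programs.

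## Appendix A. Proofs of Proposition 1 and Corollary 3

For Proposition 1, the loss is finite everywhere. So $\partial g(Rz)$ consists of the vectors $q=\sum_i\alpha_iy_ix_i/\sqrt m$ with $\alpha_i\in\partial\ell(y_i\hat x_i^\top z)$. The condition $-R^\top q=\lambda z$ says that $z=z_*$ and that $\alpha$ is a dual solution. Now compare with (1).

For Corollary 3, choose $u$ with $\langle u,v\rangle>0$ on $\mathcal K\setminus\{0\}$. Let $f$ be the convex indicator of the compact set $\{v\in\mathcal K:\langle u,v\rangle=1\}$, and let $g=\frac12\|\cdot\|^2$. An optimal pair exists, and $\ker A\cap\mathcal K\ne\{0\}$ exactly when its component $Av$ is zero. For Gaussian matrices, the conic Crofton formula gives this event probability $2\sum_i\nu_{m+1+2i}(\mathcal K)$ (Amelunxen et al., 2014). Apply Theorem 2. ∎

## Appendix B. Proof of Lemma 6

We may assume that $p$ is large. Put $\theta=p^{-2/5}$. By (3),
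$$\theta^2h\ge p^{1/10},\qquad\theta^3p=p^{-1/5},\qquad K^2\theta\le p^{-3/10}.$$
We say that an event is *overwhelming* if it fails with probability $O(p^{-10})$. Write $V=L_5\cdots L_1$, where the odd layers are row layers. Let $a_0=a$ and $a_t=L_ta_{t-1}$.

### B.1 The Frame

For a frame, let $T_{ij}$ be the $2\times2$ Gram matrix of its restriction to cell $(i,j)$. Its row and column Gram matrices are $S_i=\sum_jT_{ij}$ and $S'_j=\sum_iT_{ij}$. Call the frame *regular* if $\|K^2T_{ij}-I\|\le3\theta$ for all $i,j$.

After a row layer, the restriction to row $i$ is a uniform frame multiplied by $S_i^{1/2}$. The new Gram matrices are therefore
$$KT_{ij}=S_i^{1/2}(I+Y_{ij})S_i^{1/2},\qquad KS'_j=I+\sum_iS_i^{1/2}Y_{ij}S_i^{1/2}. \tag{8}$$
Here the $Y_{ij}$ are symmetric and $\sum_jY_{ij}=0$ for each $i$. On this linear space, $Y$ has the matrix Dirichlet density (Olkin and Rubin, 1964), proportional to
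$$\prod_{i,j}\det(I+Y_{ij})^{(h-3)/2}\quad\text{on }\{I+Y_{ij}\succ0\}.$$
A uniform frame is $\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a Gaussian matrix $\Gamma$. So chi-square concentration makes the event $\max\|Y_{ij}\|\le\theta$ overwhelming.

On that event $\|KS'_j-I\|\le\theta$, because $\sum_iS_i=I$. The same reasoning applies to column layers. It is therefore overwhelming that $a_2,a_3,a_4$ are regular and that the row Gram matrices of $a_2$ satisfy $\|KS_i-I\|\le\theta$.

Consider two such families $(S_i)$ and $(\tilde S_i)$, each summing to $I$. Put $A_i=\tilde S_i^{-1/2}S_i^{1/2}=I+O(\theta)$. Define the linear map $\Theta$ by $(\Theta Y)_{ij}=A_iY_{ij}A_i^\top$. In (8), the pairs $(S,Y)$ and $(\tilde S,\Theta Y)$ give the same column Gram matrices.

The map $\Theta$ preserves the constraints and has Jacobian $1+O(K^2\theta)$. Since $\sum_{ij}\operatorname{tr}Y_{ij}=0$, the log density of $Y$ is a constant plus
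$$\frac{h-3}2\sum_{i,j}\big[\log\det(I+Y_{ij})-\operatorname{tr}Y_{ij}\big].$$
When $\max\|Y_{ij}\|\le\theta$, each bracket has gradient $O(\theta)$, and $\Theta$ moves its argument by $O(\theta^2)$. The log density thus changes by $O(hK^2\theta^3)=O(p^{-1/5})$. Hence $Y$ and $\Theta Y$ are within $O(p^{-1/5})$ in total variation.

The law of $a_4$ given $a_3$ depends only on the column Gram matrices of $a_3$. So the laws of $a_5$ from any two starting frames are within $O(p^{-1/5})$. A uniform starting frame stays uniform. Therefore
$$d_{\mathrm{TV}}(a_5,\text{uniform})=O(p^{-1/5}). \tag{9}$$

### B.2 Averaging at a Fixed Frame

Let $\mathcal E_W$ denote the average of $Q\cdot\rho$ over Haar $Q\in O(W)$, with $Q$ fixing $W^\perp$. It is a contraction in trace norm. Let $u_k(W)$ be the projection onto $\Lambda^k(W)$, normalized to have trace one. Equivalently, $u_k(W)$ is the average of $\omega_S\omega_S^\top$ over the $k$-subsets $S$ of any orthonormal basis of $W$.

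For mutually orthogonal $W_1,\dots,W_K$, Schur's lemma gives
$$\mathcal E_{W_1}\cdots\mathcal E_{W_K}\rho=\sum_N\sigma_N\otimes u_{N_1}(W_1)\otimes\cdots\otimes u_{N_K}(W_K). \tag{10}$$
Here $\sigma_N\succeq0$ is obtained by compressing $\rho$ to $\bigotimes_i\Lambda^{N_i}(W_i)$ and taking the partial trace over that factor. The numbers $\operatorname{tr}\sigma_N$ form a probability distribution, which we call the law of the *counts* in $W_1,\dots,W_K$.

Fix a regular frame $c$. Let $R_i$, $C_j$ and $I_{ij}$ be the spaces of vectors in $c^\perp$ supported on row $i$, column $j$ and cell $(i,j)$, respectively. Then
$$\dim R_i=\dim C_j=Kh-2,\qquad\dim I_{ij}=h-2.$$
Put $\mathcal R=\bigoplus_iR_i$ and $\mathcal C=\bigoplus_jC_j$. Averaging over the row layers that fix $c$ is $\mathcal E_{\rm row}=\prod_i\mathcal E_{R_i}$. Similarly $\mathcal E_{\rm col}=\prod_j\mathcal E_{C_j}$. Call a count vector *balanced* if each entry is within $\theta Kh$ of the mean entry.

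**Claim.** *The following statements hold, as do their versions with rows and columns exchanged.*

- *(a) If $\rho=\mathcal E_{\rm row}\rho$, it is overwhelming that its counts in $C_1,\dots,C_K$ are balanced.*
- *(b) If $\rho=\mathcal E_{\rm row}\rho$, and it is overwhelming that its counts in $R_1,\dots,R_K$ are balanced, then $\|\mathcal E_{\rm col}\rho-\mathcal E_{\rm col}\mathcal E_{\mathcal R}\rho\|_1=O(p^{-1/10})$.*
- *(c) For every state, $\|\mathcal E_{\mathcal C}\mathcal E_{\mathcal R}\rho-\mathcal E_{c^\perp}\rho\|_1=O(K\theta)$.*

*Proof.* Choose an orthonormal basis of each $I_{ij}$. Complete these to a basis of each $R_i$ with $2K-2$ *extra* vectors. We call all these basis vectors *sites*. By (10), a row-invariant state has the form
$$\rho=\sum_N\sigma_N\otimes\mathbb E_{S\sim\mu_N}[\omega_S\omega_S^\top],$$
where $\mu_N$ chooses independently a uniform set of $N_i$ sites in each row $i$.

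(a) Under $\mu_N$, the count in $I_{ij}$ is hypergeometric, with a mean that does not depend on $j$. By Hoeffding's inequality, it is overwhelming that all these counts are within $\theta h/4$ of their means. The space $\bigoplus_iI_{ij}$ has codimension $2K-2$ in $C_j$. Use a basis adapted to these inclusions to define the counts jointly. The counts in $\bigoplus_iI_{ij}$ and in $C_j$ then differ by at most $2K-2\le\theta Kh/4$. This proves (a).

(b) Applying $\mathcal E_{\mathcal R}$ replaces $\mu_N$ by the uniform law $\mu$ on all sets of $\sum_iN_i$ sites. Define the *profile* of $S$ to consist of the extra sites in $S$, together with the number of its other sites in each column.

Any permutation of the sites in $\bigoplus_iI_{ij}$ belongs to $O(C_j)$ and fixes $\mathcal R^\perp$. Hence $\mathcal E_{\rm col}(\sigma_N\otimes\omega_S\omega_S^\top)$ depends on $S$ only through its profile. For balanced $N$, Lemma 8 below shows that the two profile laws are within $O(p^{-1/10})$. Sum over $N$ with weights $\operatorname{tr}\sigma_N$.

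(c) Let $W=c^\perp\ominus\mathcal R$ and $W'=c^\perp\ominus\mathcal C$. Both have dimension $s=2K-2$. A vector $w\in W$ agrees on row $i$ with $c\beta_i$, for some $\beta_i\in\mathbb R^2$ satisfying $\sum_iS_i\beta_i=0$. A vector $w'\in W'$ agrees on column $j$ with $c\beta'_j$. Regularity gives
$$|\langle w,w'\rangle|=\Big|\sum_{i,j}\beta_i^\top(T_{ij}-S_i/K)\beta'_j\Big|\le\frac{6\theta}K\|\beta\|\|\beta'\|\le12\theta\|w\|\|w'\|.$$
Using principal vectors, we can make $W'$ orthogonal to $W$ by $s$ plane rotations inside $c^\perp$, each of angle $O(\theta)$. A plane rotation of angle $t$ acts on $\Lambda(\mathbb R^p)$ within $|t|$ of the identity. So this changes $\mathcal E_{\mathcal C}$ by $O(K\theta)$ on states, and we may assume $W\perp W'$.

Write $\mathcal E_{\mathcal R}\rho=\sum_k\sigma_k\otimes u_k(\mathcal R)$. Let $\sigma_{ki}$ be obtained by compressing $\sigma_k$ to $\Lambda^i(W)$ and tracing out that factor. Since $W'\subset\mathcal R$ and $W\subset\mathcal C$, both $\mathcal E_{\mathcal C}\mathcal E_{\mathcal R}\rho$ and $\mathcal E_{c^\perp}\rho$ have the form
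$$\sum_{k,i,j}\pi_{ki}(j)\,\sigma_{ki}\otimes u_{k+i-j}(\mathcal C)\otimes u_j(W').$$
In each case $\pi_{ki}$ is the law of the number of marked items in a uniform sample of size $s$, drawn without replacement. In the first case the population has $p-2-s$ items, of which $k$ are marked. In the second it has $s$ further items, of which $i$ are marked. The second sample meets the further items with probability at most $s^2/(p-2)=O(K\theta)$. This proves (c). ∎

### B.3 Completing the Proof

For a frame $c$, let $\tau(c)=Q\cdot\mathcal E_{a^\perp}\rho$, where $Q$ is any orthogonal matrix with $Qa=c$. This does not depend on the choice of $Q$, and it equals $\mathbb E[O\cdot\rho\mid Oa=c]$.

Condition on the whole trajectory $a_1,\dots,a_5$, and suppose that $a_2,a_3,a_4$ are regular. The layers remain independent. Layer $t$ is a fixed layer $Q_t$ with $Q_ta_{t-1}=a_t$, preceded by a uniform layer of the same type that fixes $a_{t-1}$. Let $\rho_t$ be the conditional mean of $(L_t\cdots L_1)\cdot\rho$. It is invariant under the layers of that type that fix $a_t$.

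By (a) at $a_2$, it is overwhelming that the row counts of $\rho_3$ are balanced. By (a) at $a_3$, the same holds for the column counts of $\rho_4$.

Write $\approx$ for an error $O(p^{-1/10})$ in trace norm, and indicate the frame by a superscript. We have $\rho_4=Q_4\cdot\mathcal E^{a_3}_{\rm col}\rho_3$ and $\mathcal E_{\mathcal C}\mathcal E_{\rm col}=\mathcal E_{\mathcal C}$. By (b) and then (c),
$$\mathcal E^{a_4}_{\mathcal C}\rho_4=Q_4\cdot\mathcal E^{a_3}_{\mathcal C}\mathcal E^{a_3}_{\rm col}\rho_3\approx Q_4\cdot\mathcal E^{a_3}_{\mathcal C}\mathcal E^{a_3}_{\mathcal R}\rho_3\approx Q_4\cdot\mathcal E_{a_3^\perp}\rho_3=\tau(a_4).$$
The last equality holds because $\rho_3$ is an average of states $Q\cdot\rho$ with $Qa=a_3$. Now apply (b) at $a_4$, with rows and columns exchanged:
$$\rho_5=Q_5\cdot\mathcal E^{a_4}_{\rm row}\rho_4\approx Q_5\cdot\mathcal E^{a_4}_{\rm row}\mathcal E^{a_4}_{\mathcal C}\rho_4\approx Q_5\cdot\tau(a_4)=\tau(a_5).$$
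Average over trajectories and use (9). Every difference in (5) is then $O(p^{-1/10})$, uniformly in $\mathcal H$. ∎

## Appendix C. A Comparison of Two Sampling Schemes

We keep the sites and the laws $\mu_N,\mu$ of Appendix B.2.

**Lemma 8.** *If $N$ is balanced, the laws of the profile under $\mu_N$ and $\mu$ are within total variation distance $O(p^{-1/10})$.*

*Proof.* There are $M=K(Kh-2)$ sites. We may assume $0<\sum_iN_i<M$. Form one group from the non-extra sites of each column, and one singleton group from each extra site. A profile $\zeta$ lists the number $o_\alpha$ of occupied sites in each group $\alpha$. Let $e_\alpha$ be the number of empty sites in the group. Let $o_{i\alpha}$ and $e_{i\alpha}$ be the corresponding numbers within row $i$. Write $P$ and $P'$ for the profile laws under $\mu$ and $\mu_N$.

Exchange every pair of sites at rate $1/M$. This is the Bernoulli–Laplace chain, which is reversible for $\mu$ and has spectral gap one (Diaconis and Shahshahani, 1987). For comparison, exchange every pair in the same row at rate $K/M$; this chain is reversible for $\mu_N$. The two chains move an occupied site from group $\alpha$ to a different group $\beta$ at the respective rates
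$$t_{\alpha\beta}=\frac{o_\alpha e_\beta}M,\qquad t'_{\alpha\beta}=\frac KM\sum_io_{i\alpha}e_{i\beta}.$$

Let $\zeta'$ be the profile after this move, and put $\bar t_{\alpha\beta}(\zeta)=\mathbb E_{\mu_N}[t'_{\alpha\beta}\mid\zeta]$. The Hellinger bound and the Poincaré inequality for $\sqrt{P'/P}$ give
$$d_{\rm TV}(P,P')^2\le1-\Big(\sum_\zeta\sqrt{P(\zeta)P'(\zeta)}\Big)^2\le\frac12\sum_{\zeta,\alpha\ne\beta}\Big(\sqrt{P'(\zeta)t_{\alpha\beta}(\zeta)}-\sqrt{P'(\zeta')t_{\beta\alpha}(\zeta')}\Big)^2.$$
Reversibility gives $P'(\zeta)\bar t_{\alpha\beta}(\zeta)=P'(\zeta')\bar t_{\beta\alpha}(\zeta')$. Add and subtract the square root of this quantity. Then use $(u+v)^2\le2u^2+2v^2$ and the convexity of $s\mapsto(\sqrt t-\sqrt s)^2$. We obtain
$$d_{\rm TV}(P,P')^2\le2\,\mathbb E_{\mu_N}\sum_{\alpha\ne\beta}\Big(\sqrt{t_{\alpha\beta}}-\sqrt{t'_{\alpha\beta}}\Big)^2. \tag{11}$$

By balance and Hoeffding's inequality, it is overwhelming that all cell counts are within $O(\theta h)$ of a common value. The sum in (11) is always $O(p)$, so the complementary event is negligible. On the overwhelming event there are three cases.

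*Two columns.* Put $\Delta_{i\alpha}=o_{i\alpha}-o_\alpha/K=O(\theta h)$. Then
$$t_{\alpha\beta}-t'_{\alpha\beta}=\frac KM\sum_i\Delta_{i\alpha}\Delta_{i\beta}=O(\theta^2h).$$
We also have $\sum_i|\Delta_{i\alpha}|\le2o_\alpha$ and $\sum_i|\Delta_{i\beta}|\le2e_\beta$. Moreover $\max(o_\alpha,e_\beta)\ge Kh/3$, since $o_\alpha+e_\beta=(1-o(1))Kh$. Hence
$$|t_{\alpha\beta}-t'_{\alpha\beta}|=O\big(\theta Kh\min(o_\alpha,e_\beta)/M\big)=O(\theta\,t_{\alpha\beta}).$$
The term in (11) vanishes if $t_{\alpha\beta}=0$. Otherwise it is at most $(t_{\alpha\beta}-t'_{\alpha\beta})^2/t_{\alpha\beta}=O(\theta^3h)$. These pairs contribute $O(\theta^3p)$ in total.

*A column and an extra site.* Here $|t_{\alpha\beta}-t'_{\alpha\beta}|=O(\theta Kh/M)=O(\theta/K)$. Since $(\sqrt t-\sqrt{t'})^2\le|t-t'|$, the $O(K^3)$ such pairs contribute $O(K^2\theta)$.

*Two extra sites.* Both rates are at most $K/M$. The $O(K^4)$ such pairs contribute $O(K^5/p)$.

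The right side of (11) is therefore $O(p^{-1/5})$. ∎

## Appendix D. Proof of Theorem 4

The running time and part 1 follow from Proposition 1 and Theorem 2. It remains to prove the bound in part 2 for Gaussian $R$, with probability at least $1-\delta$. We adapt the optimality argument of Zhang et al. (2013).

Let $\bar X=X\operatorname{diag}(y)$ and $M=RR^\top/m$, and let $\alpha_*$ be a dual solution of the original problem. Put $\beta=(\alpha_*-\hat\alpha)/\lambda$ and $\Delta=\bar X\beta=\tilde w-w_*$. The vectors $\hat\alpha$ and $\alpha_*$ consist of subgradients of $\ell$ at the entries of $\bar X^\top M\tilde w$ and $\bar X^\top w_*$. Cocoercivity, or monotonicity when $\gamma=\infty$, gives
$$\Delta^\top M\Delta+\frac\lambda\gamma\|\beta\|^2\le\Delta^\top(I-M)w_*.$$
With $s^2=\|\Delta\|^2+\frac\lambda\gamma\|\beta\|^2$, this becomes
$$s^2\le\Delta^\top(I-M)(\Delta+w_*). \tag{12}$$

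Let $u$ be a unit vector with $w_*=\|w_*\|u$, and define
$$\Sigma=X\Big(X^\top X+\frac\lambda\gamma I\Big)^{+}X^\top+uu^\top.$$
Then $\operatorname{tr}\Sigma=\bar r+1$ and $1\le\|\Sigma\|\le2$. The singular value decomposition of $X$ shows that $\Delta=\Sigma^{1/2}v$ for some $v$ with $\|v\|\le s$. Also $w_*=\Sigma^{1/2}v'$ for some $v'$ with $\|v'\|\le\|w_*\|$. Setting $\zeta=\|\Sigma^{1/2}(M-I)\Sigma^{1/2}\|$, we get from (12) that $s^2\le\zeta s(s+\|w_*\|)$.

The matrix $\Sigma^{1/2}M\Sigma^{1/2}$ is the sample covariance of $m$ independent $\mathcal N(0,\Sigma)$ vectors. Put $t=(\bar r+\log(e/\delta))/m$. The theorem of Koltchinskii and Lounici (2017) gives $\zeta=O(\sqrt t+t)$ with probability at least $1-\delta$. For $C$ large enough this is at most $\varepsilon/2$. Therefore
$$\|\tilde w-w_*\|\le s\le\frac{\zeta}{1-\zeta}\|w_*\|\le\varepsilon\|w_*\|.\qquad∎$$
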